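# A cubic law for inertial gradient dynamics with oscillating or intermittent viscous damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $\ddot x+\gamma(t)\dot x+\nabla\Phi(x)=0$ in a Hilbert space, where $\Phi$ is a smooth convex function with a minimizer and $\gamma\ge0$ is only locally integrable. We show that a set of times of relative measure $\delta$ carries a share at least $\delta^3$ of the kinetic energy of an undamped trajectory, between two instants of maximal speed. This sharp inequality leads to decay rates governed by an effective mean $[b]$, the expected minimum of three independent samples of a function $b$. For $\gamma(t)=b(t)/t$ with $b$ bounded and periodic, the energy is $O(t^{-2[b]/3})$ if $[b]\le3$ and $o(t^{-2})$ if $[b]>3$, and the trajectories converge weakly if $[b]\ge3$. When $b$ is also symmetric and unimodal, the exponent $2[b]/3$ and the threshold $3$ are optimal in infinite dimension. We also obtain estimates for dampings with no periodic structure. The proofs use the distances to all the sublevel sets of $\Phi$.

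## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. In the whole paper, $\Phi:\mathcal H\to\mathbb R$ is convex and differentiable, $\nabla\Phi$ is Lipschitz continuous on bounded sets, and $S=\operatorname{argmin}\Phi\ne\emptyset$. We normalize $\min\Phi=0$. Given $t_0>0$ and a locally integrable function $\gamma\ge0$, we consider

$$(\mathrm{IGS})_\gamma\qquad \ddot x(t)+\gamma(t)\dot x(t)+\nabla\Phi(x(t))=0\quad\text{for a.e. }t\ge t_0 .$$

A trajectory is a solution whose velocity is locally absolutely continuous. We write

$$f(t)=\Phi(x(t)),\qquad K(t)=\tfrac12\|\dot x(t)\|^2,\qquad W=f+K,\qquad p(t)=e^{\int_{t_0}^t\gamma}.$$

For $z\in S$ and $h=\frac12\|x-z\|^2$, the equation and the convexity of $\Phi$ give

$$\dot W=-2\gamma K,\qquad \ddot h+\gamma\dot h\le 3K-W. \tag{1}$$

### 1.1. Historical presentation

The damping $\gamma=\alpha/t$ gives the continuous model of Nesterov's method introduced by Su, Boyd and Candès [18]. The energy is $O(t^{-2})$ for $\alpha\ge3$ and $o(t^{-2})$ for $\alpha>3$ [18, 4, 14], while the sharp exponent for $\alpha<3$ is $2\alpha/3$ [1, 5]. Convergence of the trajectories was proved in [4, 14] for $\alpha>3$, and by Jang and Ryu [12] for $\alpha=3$ in $\mathbb R^n$. Morteza [15] showed that it fails for every $\alpha<3$.

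Two theories cover more general dampings. Attouch and Cabot [2] set $\Gamma(t)=p(t)\int_t^\infty 1/p$ and assume $\limsup\gamma\Gamma<3/2$ and $\int^\infty\Gamma=\infty$. They obtain weak convergence and $W=o(1/\int^t\Gamma)$. Attouch, Cabot, Chbani and Riahi [3], whose article is our starting point, obtain $f=O(p^{-2r})$ when $\gamma$ is nonincreasing and $\ddot\gamma\ge2r^2\gamma^3$ with $0<r\le1/3$. They point out that optimality is difficult to decide beyond the case $\alpha/t$, and they discuss the obstacles to a common treatment of the two regimes.

These results say little about a damping that oscillates. Take $\gamma=(\alpha+\rho\cos t)/t$ with $0<\rho\le\alpha$. The hypothesis of [3] fails, and that of [2] requires $\alpha-2\rho>3$. The difficulty lies in the method. Both theories rest on (1), and Proposition 5.2 shows that, for a damping switched on periodically during less than two thirds of the time, (1) does not even imply $W\to0$.

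More is known in other settings. For the linear wave equation with damping $(\alpha+\rho\cos2t)/t$, Ghisi and Gobbino [8] found a resonance that lowers the decay exponent to at most $\alpha-\rho/2$. For an oscillator damped on a sequence of intervals, Smith [17] and Pucci and Serrin [16] gave stability criteria involving the cubes of their lengths; see also [9, 10, 11]. The power three is therefore classical. We determine the sharp constant that goes with it, for measurable sets of times and uniformly over convex potentials, and deduce decay exponents.

### 1.2. Presentation of the results

For a probability measure $\mu$ and a measurable function $w\ge0$, define the *effective mean*

$$[w]_\mu=\int_0^\infty\mu(w>s)^3\,ds=\iiint\min\{w(s_1),w(s_2),w(s_3)\}\,d\mu(s_1)\,d\mu(s_2)\,d\mu(s_3).$$

It is monotone and positively homogeneous in $w$, and convex in $\mu$. We have $[w]_\mu\le\int w\,d\mu$, and Jensen's inequality gives

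$$[w]_\mu\ge M^{-2}\Big(\int w\,d\mu\Big)^3\qquad\text{if }0\le w\le M. \tag{2}$$

We write $[w]_I$ when $\mu$ is the normalized Lebesgue measure on an interval $I$. For a periodic function $b$, we denote by $[b]$ and $\bar b$ its effective and ordinary means over a period.

A function $b$ of period $2L$ is called *symmetric unimodal* if, after a translation, it is even and nonincreasing on $[0,L]$. The maximum of three independent uniform variables on $[0,1]$ has density $3u^2$, so in that case

$$[b]=3\int_0^1b(Lu)\,u^2\,du. \tag{3}$$

**Theorem 1.1.** *Let $\gamma(t)=b(t)/t$, where $b\ge0$ is measurable, bounded, periodic and not a.e. zero.*

*(a) Every trajectory satisfies $W(t)=O(t^{-2[b]/3})$ if $[b]\le3$, and $W(t)=o(t^{-2})$ if $[b]>3$. If $[b]\ge3$, it converges weakly to a point of $S$.*

*(b) Suppose that $b$ is symmetric unimodal and $[b]<3$. For every $\varepsilon>0$ there are a convex function $\Phi$ on $\ell^2$, with globally Lipschitz gradient and $\min\Phi=0$, and a trajectory such that $\|x(t)\|\to\infty$ and $\Phi(x(t))\ge t^{-2[b]/3-\varepsilon}$ for large $t$.*

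For example, with $\gamma=(\alpha+\rho\cos t)/t$, the rate $O(t^{-2})$ holds for all potentials on all Hilbert spaces if and only if

$$\alpha-\frac{6\rho}{\pi^2}\ge3 .$$

If the damping $\alpha/t$ is switched on during one interval of relative length $\delta$ in each period, the condition is $\alpha\delta^3\ge3$. The same conditions characterize boundedness, and weak convergence, of all trajectories. Every compactly supported distribution on $[0,\infty[$ is that of a symmetric unimodal function. Hence $[b]$ is the best coefficient that depends only on the distribution of $b$.

Section 2 proves the basic inequality on the velocities. Section 3 gives three rate theorems without periodicity, the first of which covers both the subcritical and the supercritical regime. Section 4 treats particular cases, including Theorem 1.1(a). Section 5 proves optimality.

## 2. Integral estimates of the velocities

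We begin with the undamped equation.

**Theorem 2.1.** *Let $x$ solve $\ddot x+\nabla\Phi(x)=0$ on a compact interval $I$, and let $E\subset I$ be measurable. Then*

$$\int_E\|\dot x\|^2\ge\frac{|E|^3}{96\,|I|^2}\max_I\|\dot x\|^2 .$$

*If $\|\dot x\|$ attains its maximum over $I$ at both endpoints, then*

$$\int_E\|\dot x\|^2\ge\Big(\frac{|E|}{|I|}\Big)^3\int_I\|\dot x\|^2. \tag{4}$$

Equality holds in (4) for the free fall $x(t)=-t^2/2$, with $I=[-1,1]$ and $E=[-\delta,\delta]$.

We now allow damping. For a compact interval $I$ and an integer $N\ge1$, put $m=\int_I\gamma$ and

$$[\gamma]_{I,N}=\inf\big\{[\gamma]_Q:\ Q\subset I\text{ an interval},\ |Q|\ge|I|/N^2\big\},$$

$$\gamma_*(I)=\max\Big\{\frac{e^{-7m}}{96}[\gamma]_I,\ \ \sup_{N\ge1}\Big(e^{-6m}-\frac{384}N\Big)[\gamma]_{I,N}\Big\}.$$

**Theorem 2.2.** *Every trajectory of $(\mathrm{IGS})_\gamma$ satisfies*

$$\int_I\gamma K\ge\frac{e^{-7m}}{96}\,|I|\,[\gamma]_I\,\max_IK \tag{5}$$

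*and*

$$\int_I\gamma K\ge\gamma_*(I)\int_IK. \tag{6}$$

**Proof of Theorems 2.1 and 2.2.** Write $I=[t',t'']$. Replace $\gamma$ by $0$ outside $I$, and extend $x|_I$ to a solution on $\mathbb R$. This is possible because the energy bounds the velocity and $\nabla\Phi$ is Lipschitz on bounded sets. Normalize $p(t')=1$, so that $1\le p\le e^m$. Define

$$U(t)=W(t')-f(t)=K(t)+2\int_{t'}^t\gamma K .$$

Then $K\le U\le W(t')$ on $\mathbb R$, with $U=K$ if $m=0$. Moreover,

$$\int_I\gamma U\le(1+2m)\int_I\gamma K. \tag{7}$$

Let $U^*=\max_IU$. We may assume $U^*>0$.

*Step 1: distances to the sublevel sets.* For $0<\kappa\le W(t')$, the set $C_\kappa=\{\Phi\le W(t')-\kappa\}$ is nonempty, closed and convex. Let $P_\kappa$ be the projection onto it, and put

$$e_\kappa=x-P_\kappa x,\qquad h_\kappa=\tfrac12\|e_\kappa\|^2 .$$

We have $\dot h_\kappa=\langle e_\kappa,\dot x\rangle$. Since $\mathrm{Id}-P_\kappa$ is nonexpansive, $e_\kappa$ is locally Lipschitz and $\|\dot e_\kappa\|\le\|\dot x\|$ a.e. By convexity,

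$$\langle\nabla\Phi(x),e_\kappa\rangle\ge f-\Phi(P_\kappa x)\ge\kappa-U.$$

Therefore

$$\ddot h_\kappa+\gamma\dot h_\kappa=\langle\dot e_\kappa,\dot x\rangle-\langle\nabla\Phi(x),e_\kappa\rangle\le2K+U-\kappa\le3U-\kappa .$$

On the set $\{U\ge\kappa\}$ we have $x\in C_\kappa$. Thus $h_\kappa=\dot h_\kappa=0$ there, and $\ddot h_\kappa=0$ at almost every point of that set. We conclude that

$$\frac1p\frac d{dt}(p\dot h_\kappa)=\ddot h_\kappa+\gamma\dot h_\kappa\le(3U-\kappa)\mathbf 1_{\{U<\kappa\}}\quad\text{a.e.} \tag{8}$$

*Step 2: intervals with high endpoints.* Let $Q\subset I$ be an interval such that $U\ge\kappa_0\ge0$ at both endpoints, and put $V=\min(U,\kappa_0)$. For $0<\kappa\le\kappa_0$, the function $\dot h_\kappa$ vanishes at the endpoints of $Q$. Hence (8) gives

$$\int_{Q\cap\{U<\kappa\}}(3U-\kappa)\,p\,dt\ge0 .$$

Apply Lemma A.1 to the probability measure proportional to $p\,dt$ on $Q$. Using $1\le p\le e^m$, we obtain

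$$\int_EV\ge e^{-4m}\Big(\frac{|E|}{|Q|}\Big)^3\int_QV\qquad(E\subset Q). \tag{9}$$

For $m=0$, $Q=I$ and $\kappa_0=U^*$, this is (4).

*Step 3: arbitrary intervals.* Choose $t^*\in I$ with $U(t^*)=U^*$. Set

$$s(t)=\int_{t^*}^t\frac1p,\qquad\psi=\Big(1-\frac{|s|}{2|I|}\Big)_+ ,$$

and let $[t^-,t^+]$ be the support of $\psi$. Then $\psi\ge1/2$ on $I$, and

$$Z:=\int p\psi\,dt=\int p^2\psi\,ds\le2e^{2m}|I|.$$

For $0<\kappa\le U^*$ we have $h_\kappa(t^*)=0$. Integration by parts gives

$$\int\psi\,\frac d{dt}(p\dot h_\kappa)\,dt=\frac{h_\kappa(t^-)+h_\kappa(t^+)}{2|I|}\ge0 .$$

By (8), Lemma A.1 applies to $d\mu=p\psi\,dt/Z$ with $\kappa_0=U^*$. It yields $\int_EU\,d\mu\ge\mu(E)^3U^*/3$. For $E\subset I$, it follows that

$$\int_EU\ge e^{-m}\int_Ep\psi U\ge e^{-m}\frac{(|E|/2)^3\,U^*}{3Z^2}\ge\frac{e^{-5m}}{96}\frac{|E|^3}{|I|^2}\,U^*. \tag{10}$$

This completes Theorem 2.1. To obtain (5), take $E=I\cap\{\gamma>\lambda\}$, integrate over $\lambda>0$, and use (7) with $1+2m\le e^{2m}$.

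*Step 4: the sharp constant.* For $j=0,\dots,N$, let $\sigma_j$ and $\tau_j$ be the first and last points of $I$ at which $U\ge jU^*/N$. The points

$$t'=\sigma_0\le\dots\le\sigma_N\le\tau_N\le\dots\le\tau_0=t''$$

divide $I$ into at most $2N+1$ nondegenerate intervals $Q$. For each of them there is $\kappa_Q\ge0$ such that $U\ge\kappa_Q$ at the endpoints and $U\le\kappa_Q+U^*/N$ on $Q$. Integrating (9) over the superlevel sets of $\gamma$, we find

$$\int_Q\gamma U\ge e^{-4m}[\gamma]_Q\int_Q\min(U,\kappa_Q).$$

The intervals shorter than $|I|/N^2$ have total length at most $3|I|/N$. Summing over the others gives

$$\int_I\gamma U\ge e^{-4m}[\gamma]_{I,N}\Big(\int_IU-\frac{4U^*|I|}N\Big).$$

By (10) with $E=I$, we have $U^*|I|\le96e^{5m}\int_IU$. Hence, by (7),

$$\int_I\gamma K\ge\Big(e^{-6m}-\frac{384}N\Big)[\gamma]_{I,N}\int_IU .$$

Since $U\ge K$, this inequality and (5) prove (6). $\square$

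**Remark 2.1.** Comparison points other than minimizers are used in performance estimation; see [19], and [13] for continuous time. The specific feature of (8) is the indicator function. Letting $\kappa$ vary then constrains the whole distribution of the kinetic energy, whereas (1) constrains only its averages.

## 3. Rate of convergence of the energy

### 3.1. A criterion for both regimes

**Theorem 3.1.** *Let $t_0\le t_1<t_2<\cdots$ tend to infinity, and put $I_n=[t_n,t_{n+1}]$. Let $a>0$ be a $C^1$ function whose derivative is positive and locally absolutely continuous. Assume the following.*

*(H₁) The function $\xi=\gamma\dot a-\ddot a$ agrees a.e. with a positive nonincreasing $C^1$ function, and $\dot a^2\le C_0a\xi$ for some constant $C_0$.*

*(H₂) We have $a(t_{n+1})/a(t_n)\to1$, and there is $r\in\,]0,1/3]$ such that, for all large $n$,*

$$\dot a\le2r\,\gamma_*(I_n)\,a(t_n)\quad\text{on }I_n .$$

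*Then every trajectory has the following properties.*

*(a) $W=O(1/a)$, and $\|x-z\|^2=O(1/\xi)$ for $z\in S$.*

*(b) If $r<1/3$ and $a\to\infty$, then $W=o(1/a)$.*

*(c) If $\inf\xi>0$ and $a\to\infty$, then $x$ converges weakly to a point of $S$.*

**Proof.** Fix $z\in S$ and $h=\frac12\|x-z\|^2$. We use a Lyapunov function of the type considered in [3]:

$$\mathcal G=\dot a\dot h+\xi h,\qquad\mathcal E=aW+\mathcal G .$$

By (1) and (H₁),

$$\dot{\mathcal G}\le\dot a(3K-W),\qquad\dot{\mathcal E}\le(3\dot a-2\gamma a)K. \tag{11}$$

The function $\mathcal E$ may increase where the damping is small. However, (H₂) and (6) give

$$\int_{I_n}\dot aK\le2r\int_{I_n}a\gamma K, \tag{12}$$

so that

$$\mathcal E(t_{n+1})-\mathcal E(t_n)\le-\Big(\frac1r-3\Big)\int_{I_n}\dot aK\le0. \tag{13}$$

For $s\le t$ in $I_n$, (11) also gives

$$\mathcal E(t)-\mathcal E(s)\le\varepsilon_n\,a(t_n)W(t_n),\qquad\varepsilon_n=3\Big(\frac{a(t_{n+1})}{a(t_n)}-1\Big)\to0. \tag{14}$$

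(a) After discarding finitely many intervals, we may assume that (13) holds and $\varepsilon_n\le\varepsilon:=1/(4+8C_0)$ for all $n$. Given $T>t_1$, put

$$A=\max_{[t_1,T]}aW,\qquad B=\max\{\mathcal E(t_1),\xi(t_1)h(t_1)\}+\varepsilon A .$$

By (13) and (14), we have $\mathcal G\le\mathcal E\le B$ on $[t_1,T]$. Consequently

$$\frac d{dt}(\xi h)\le\xi\dot h\le\frac\xi{\dot a}(B-\xi h),$$

and so $\xi h\le B$ on $[t_1,T]$. Since $|\dot h|\le2\sqrt{hW}$, assumption (H₁) yields

$$\dot a|\dot h|\le2\sqrt{C_0B\,aW}\le\tfrac12aW+2C_0B .$$

From $aW\le B+\dot a|\dot h|$ we get $A\le(2+4C_0)B$. By the choice of $\varepsilon$, both $A$ and $B$ are bounded independently of $T$. This proves (a), and shows that $\mathcal E$ and $\mathcal G$ are bounded.

(b) Summing (13) gives $\int^\infty\dot aK<\infty$. The first inequality in (11) then gives $\int^\infty\dot aW<\infty$. As $W$ is nonincreasing,

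$$(a(t)-a(s))W(t)\le\int_s^\infty\dot aW\qquad(s\le t).$$

Let $t\to\infty$, and then $s\to\infty$.

(c) By (a), the trajectory is bounded and its weak cluster points lie in $S$. By (13) and (14), $\mathcal E(t)$ has a limit. Following Jang and Ryu [12], we subtract the Lyapunov functions of two cluster points $z_1,z_2$. The function

$$H=\tfrac12\|x-z_1\|^2-\tfrac12\|x-z_2\|^2$$

is bounded, and $\dot a\dot H+\xi_\infty H$ converges, where $\xi_\infty=\lim\xi>0$.

By (H₁), $\dot a=O(\sqrt a)$. Hence $\dot a=O(t)$, and $\sigma(t)=\int^t1/\dot a$ tends to infinity. In the variable $\sigma$, the quantity $dH/d\sigma+\xi_\infty H$ converges, and therefore so does $H$. Thus $\langle x(t),z_1-z_2\rangle$ has a limit, which forces $z_1=z_2$. $\square$

**Remark 3.1.** The inequality in (H₂) serves only to obtain (12), which also follows from the pointwise condition $\dot a\le2r\gamma a$. Take $a=p^{2r}$ under the hypotheses of [3], where the inequalities in (H₁) are verified with $C_0=1$. One recovers Theorems 2.1 and 3.1 of that article, without its boundedness assumption in the estimate of the velocity.

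### 3.2. An estimate for every damping

**Theorem 3.2.** *Let $I_n=[2^nt_0,2^{n+1}t_0]$ and $m_n=\int_{I_n}\gamma$. There is an absolute constant $c>0$ such that, for every trajectory, every $z\in S$ and every $N$,*

$$W(2^Nt_0)\le\max\Big\{W(t_0),\frac{\|x(t_0)-z\|^2}{8t_0^2}\Big\}\exp\Big(-c\sum_{n<N}e^{-11m_n}|I_n|\,[\gamma]_{I_n}\Big).$$

*In particular, if $\gamma(t)\le M/t$, then $W(2^Nt_0)=O\big(\exp(-c_M\sum_{n<N}m_n^3)\big)$, where $c_M>0$ depends only on $M$.*

**Proof.** Write $T=2^nt_0$, and set

$$W_n=W(T),\qquad K_n=\max_{I_n}K,\qquad Z_n=\max\Big\{W_n,\frac{\|x(T)-z\|^2}{8T^2}\Big\}.$$

Let $\sigma_n$ be the $n$-th term of the sum in the statement. Then $\sigma_n\le m_ne^{-11m_n}\le1$.

On $I_n$ we have $\|x-z\|\le3T\sqrt{2Z_n}$. Hence $|\dot h|\le6T\sqrt{Z_nK_n}$ on $I_n$, and the second term in the definition of $Z_{n+1}$ is at most $\frac9{16}Z_n$.

Normalize $p(T)=1$ and put $\psi(t)=\int_t^{2T}1/p$. Then

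$$\int_{I_n}\psi\,\frac d{dt}(p\dot h)=h(2T)-h(T)-\psi(T)\dot h(T)\ge-2T\max_{I_n}|\dot h|,$$

while $\int_{I_n}p\psi\ge\frac12\psi(T)^2\ge\frac12e^{-2m_n}T^2$. The second relation in (1) therefore gives

$$W_{n+1}\le3K_n+24e^{2m_n}\sqrt{Z_nK_n}\le27e^{2m_n}\sqrt{Z_nK_n}.$$

So either $W_{n+1}\le Z_n/2$, or $K_n\ge e^{-4m_n}Z_n/54^2$. In the second case, (5) gives

$$W_{n+1}=W_n-2\int_{I_n}\gamma K\le(1-c\sigma_n)Z_n,\qquad c=\frac1{48\cdot54^2}.$$

In both cases $Z_{n+1}\le(1-c\sigma_n)Z_n$, which proves the estimate. If $\gamma\le M/t$, then $m_n\le M$, and (2) gives $|I_n|[\gamma]_{I_n}\ge m_n^3/M^2$. $\square$

### 3.3. The sharp constant for weak dampings

Under a convex envelope that is $o(1/t)$, the sharp constant holds with no assumption on how the damping oscillates.

**Theorem 3.3.** *Let $\omega$ be positive, nonincreasing, convex and $C^2$, with $t\omega(t)\to0$ and $\Omega(T):=\int_{t_0}^T\omega\to\infty$. Let $\gamma=b\omega$, where $b$ is measurable and $0\le b\le M$. Let $\mu_T$ be the probability measure $\omega\,dt/\Omega(T)$ on $[t_0,T]$. Then every trajectory satisfies*

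$$W(T)\le\exp\Big(-\big(\tfrac23[b]_{\mu_T}-o(1)\big)\,\Omega(T)\Big).$$

*In particular, for every measurable $\gamma$ with $0\le\gamma\le\omega$,*

$$W(T)\le\exp\Big(-\frac23\,\frac{\big(\int_{t_0}^T\gamma\big)^3}{\Omega(T)^2}+o(\Omega(T))\Big).$$

**Proof.** We may assume $W>0$. Since $\dot W\ge-2\gamma W$ and $t\gamma\to0$, the function $tW(t)$ is eventually increasing. Integrating $\|\dot x(s)\|\le\sqrt{2tW(t)/s}$ over large $s\le t$ gives $\|x(t)-z\|\le Ct\sqrt{W(t)}$. Also, by convexity, $t^2|\dot\omega(t)|\le2t\,\omega(t/2)\to0$.

Fix $\varepsilon>0$, and divide $[t_0,\infty[$ into consecutive intervals $I=[t',t'']$ with $\int_I\omega=\varepsilon$. On such an interval, define $U$ and $h_\kappa$ as in Section 2. Since $z\in C_\kappa$, we have

$$h_\kappa\le Ct^2W(t'),\qquad|\dot h_\kappa|\le CtW(t'),$$

with $C$ independent of $\kappa$ and $I$. Hence

$$\int_I\omega(\ddot h_\kappa+\gamma\dot h_\kappa)=\big[\omega\dot h_\kappa-\dot\omega h_\kappa\big]_{t'}^{t''}+\int_I\ddot\omega h_\kappa+\int_I\omega\gamma\dot h_\kappa\ge-o(1)W(t')$$

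as $t'\to\infty$, uniformly in $\kappa$.

By (8), Lemma A.1 applies to $\nu_I=\omega\,dt/\varepsilon$ on $I$, with $\kappa_0=W(t')$ and error $o(1)W(t')$. Integrating over the superlevel sets of $b$ gives

$$\int_I\gamma U\ge\frac\varepsilon3\big([b]_{\nu_I}-o(1)\big)W(t').$$

From (1) and (7) we deduce

$$\ln\frac{W(t'')}{W(t')}\le-\frac{2\varepsilon}{3(1+2M\varepsilon)}\big([b]_{\nu_I}-o(1)\big).$$

Sum over the intervals contained in $[t_0,T]$, and use the convexity of $\mu\mapsto[b]_\mu$. The remaining incomplete interval has $\mu_T$-measure $o(1)$. Letting $T\to\infty$ and then $\varepsilon\to0$ proves the first estimate. The second follows from (2). $\square$

## 4. Some particular cases

### 4.1. Case $\gamma(t)=b(t)/t$ with $b$ periodic

**Proof of Theorem 1.1(a).** Put $\alpha=[b]$, so that $0<\alpha\le\bar b$. We have $p(t)=c\,t^{\bar b}(1+O(1/t))$ for some $c>0$. For $0<j<\bar b+1$, define

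$$\xi_j(t)=j(\bar b+1-j)\,t^{j-2},\qquad\lambda_j(t)=p(t)\int_t^\infty\frac{\xi_j}p. \tag{15}$$

Then $\gamma\lambda_j-\dot\lambda_j=\xi_j$ and $\lambda_j(t)=jt^{j-1}(1+O(1/t))$.

For large $n$, take $t_n=n^2$ and $N=\lceil n^{1/3}\rceil$. On $I_n$ we have $m=O(1/n)$. Periodicity gives $[b]_Q=\alpha+O(1/|Q|)$, and the intervals $Q$ in the definition of $[\gamma]_{I_n,N}$ have length at least a constant times $n^{1/3}$. Therefore

$$\gamma_*(I_n)\ge\frac\alpha{t_n}\big(1-Ct_n^{-1/6}\big). \tag{16}$$

Suppose that $\alpha>3$. Take $a=1+\int_{t_0}^t\lambda_2\sim t^2$. Then $\xi=\xi_2$ is a positive constant and (H₁) holds. By (16), (H₂) holds for any $r\in\,]1/\alpha,1/3[$. Theorem 3.1(b) and (c) give the result.

Suppose that $\alpha\le3$. Put $d=2\alpha/3$, fix $0<\eta<\min(d,1/6)$, and take

$$a=1+\int_{t_0}^t(\lambda_d+\lambda_{d-\eta})=t^d\big(1+t^{-\eta}+o(t^{-\eta})\big).$$

Since $d\le2$, the function $\xi=\xi_d+\xi_{d-\eta}$ is positive and nonincreasing, and (H₁) holds. Uniformly for $t\in I_n$,

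$$\frac{\dot a(t)}{a(t_n)}=\frac1{t_n}\big(d-\eta t_n^{-\eta}+o(t_n^{-\eta})\big).$$

By (16), this is at most $\frac23\gamma_*(I_n)$ for large $n$. Thus (H₂) holds with $r=1/3$, and $W=O(t^{-d})$. If $\alpha=3$, then $\inf\xi=2(\bar b-1)>0$, and Theorem 3.1(c) applies. $\square$

### 4.2. Case $\gamma(t)=b(t)/t$ with $b$ having a limit distribution

We say that $b$ has limit distribution $\nu$ if the image under $b$ of the normalized Lebesgue measure on $[t_0,T]$ converges weakly to $\nu$ as $T\to\infty$. This covers almost periodic functions, and almost every path of a bounded measurable stationary ergodic process.

**Corollary 4.1.** *Let $b\ge0$ be bounded with limit distribution $\nu$, and suppose that $\alpha=\int_0^\infty\nu(]s,\infty[)^3ds>0$. Let $\gamma=b/t$. If $\alpha\le3$, then $W=O(t^{-d})$ for every $d<2\alpha/3$. If $\alpha>3$, then $W=o(t^{-2})$ and $x$ converges weakly to a point of $S$.*

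**Proof.** Let $\bar b\ge\alpha$ be the mean of $\nu$. For $q>1$, integration by parts gives $\int_t^{qt}\gamma\to\bar b\ln q$. So $p$ is regularly varying with index $\bar b$. By Karamata's theorem [7, §1.5.6], the functions in (15) satisfy $\lambda_j\sim jt^{j-1}$.

If $u\to\infty$ and $v/u$ stays bounded away from $1$, the distribution of $b$ on $[u,v]$ tends to $\nu$, and so $[b]_{[u,v]}\to\alpha$. For each fixed $N$, it follows that

$$\liminf_{t\to\infty}\,t\,\gamma_*\big([t,(1+1/N)t]\big)\ge\alpha-C/N,$$

with $C$ independent of $N$. Letting $N$ grow slowly enough with $t$, we obtain a sequence $t_n\to\infty$ with $t_{n+1}/t_n\to1$ and $\liminf t_n\gamma_*(I_n)\ge\alpha$. Apply Theorem 3.1 with $\dot a=\lambda_d$, $d>0$, in the first case, and with $\dot a=\lambda_2$ in the second. $\square$

### 4.3. Case $\gamma(t)=b(t)/t^\theta$, $0\le\theta<1$

**Corollary 4.2.** *Let $b\ge0$ be bounded and measurable, with $\inf_t\int_t^{t+L}b>0$ for some $L>0$. Let $\gamma=b/t^\theta$ with $0\le\theta<1$. Then $W=o(t^{-1-\theta})$, and $x$ converges weakly to a point of $S$.*

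**Proof.** For $s\ge t$, the integral $\int_t^s\gamma$ lies between $c(s^{1-\theta}-t^{1-\theta})-C$ and $C(s^{1-\theta}-t^{1-\theta})$, for some $c,C>0$. Hence $\Gamma(t)\asymp t^\theta$. Take $a=1+\int_{t_0}^t\Gamma\asymp t^{1+\theta}$. Then $\xi=1$ and (H₁) holds.

For $t_n=t_0+nL$, inequality (2) gives $\gamma_*(I_n)\ge c\,t_n^{-\theta}$. Since $\dot a/a=O(1/t)$, (H₂) holds for every $r>0$, and Theorem 3.1 applies. $\square$

The next table collects the rates for a bounded periodic $b\ge0$ that is not a.e. zero. The last line follows from Theorem 3.3, because $[b]_{\mu_T}\to[b]$.

| $\gamma(t)$ | Bound on $W(t)$ |
|---|---|
| $b(t)/t^\theta$, $0\le\theta<1$ | $o(t^{-1-\theta})$ |
| $b(t)/t$, $[b]>3$ | $o(t^{-2})$ |
| $b(t)/t$, $[b]\le3$ | $O(t^{-2[b]/3})$ |
| $b(t)/(t\ln^\beta t)$, $0<\beta\le1$ | $\exp\big(-(\frac23[b]-o(1))\int^t\frac{ds}{s\ln^\beta s}\big)$ |

## 5. Optimality of the results

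### 5.1. Resonant trajectories

For $b$ of period $2L$, define

$$\alpha^+(b)=\min_{\tau_0\in\mathbb R}\ \frac32\int_{-1}^1b(\tau_0+Lu)\,u^2\,du .$$

By (3), $\alpha^+(b)\le[b]$ when $b$ is symmetric unimodal. The next result therefore proves Theorem 1.1(b), and shows that the constant $2/3$ in Theorem 3.3 is optimal.

**Theorem 5.1.** *Let $\omega(t)=1/(t\ln^\beta t)$ with $0\le\beta\le1$, and with $t_0>1$ if $\beta>0$. Let $\gamma=b\omega$, where $b\ge0$ is measurable, bounded, periodic and not a.e. zero. For every $\varepsilon>0$ there are a convex function $\Phi$ on $\ell^2$, with globally Lipschitz gradient and $\min\Phi=\Phi(0)=0$, and a trajectory such that*

$$\Phi(x(t))\ge\exp\Big(-\big(\tfrac23\alpha^+(b)+\varepsilon\big)\int_{t_0}^t\omega\Big)\quad\text{for large }t.$$

*If $\beta>0$ or $\alpha^+(b)<3$, one can also have $\|x(t)\|\to\infty$.*

The trajectory imitates a bouncing ball that is at rest when the damping is strongest. It moves slowly into new orthogonal directions, which lets it keep the same period while its energy decreases. We prescribe the curve first and then obtain $\Phi$ by convex interpolation, as is customary in performance estimation [19].

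**Proof.** *Step 1: an undamped model.* Let $\tau_0$ attain the minimum in $\alpha^+(b)$. For $\eta>0$, put $\phi(y)=c_\eta(\sqrt{y^2+\eta^2}-\eta)$. Let $y$ solve

$$\ddot y+\phi'(y)=0,\qquad y(\tau_0)=1,\qquad\dot y(\tau_0)=0.$$

Changing $c_\eta>0$ rescales time. We choose it so that the first zero of $y$ after $\tau_0$ is $\tau_0+L$. Then $y(t+2L)=-y(t)$. As $\eta\to0$, we have $c_\eta\to2/L^2$, and on $]\tau_0-L,\tau_0+L[$ the motion tends to a free fall. The ratio of its kinetic to its total energy converges boundedly to $(t-\tau_0)^2/L^2$.

Fix a nonnegative $\chi\in C_c^\infty(]0,1[)$ with $\|\chi\|_{L^2}=1$. Let $v(t)=\chi(\cdot-t)\in L^2(\mathbb R)$, and define

$$Y=(y,\eta v),\qquad G=-\ddot Y,\qquad F=\phi(y)+\tfrac12\eta^2\|\chi'\|_{L^2}^2,\qquad k=\tfrac12\|\dot Y\|^2 .$$

The curve $Y$ and all its derivatives are bounded. The function $k$ has period $2L$, the sum $E_0=F+k$ is constant, and $\dot F=\langle G,\dot Y\rangle$. Put

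$$B(s,t)=F(s)-F(t)-\langle G(t),Y(s)-Y(t)\rangle.$$

Integration by parts in $L^2(\mathbb R)$ gives

$$\langle\ddot v(t),v(t)\rangle=-\|\chi'\|_{L^2}^2,\qquad\langle\ddot v(t),v(s)-v(t)\rangle=\tfrac12\|\dot v(s)-\dot v(t)\|^2.$$

With the convexity of $\phi$, this shows that, for some $c>0$,

$$F\ge c,\qquad\langle G,Y\rangle-F\ge c,\qquad B(s,t)\ge c\min(1,|s-t|^2). \tag{17}$$

The number $d=2\,\overline{bk}/E_0$ is positive and tends to $\frac23\alpha^+(b)$ as $\eta\to0$. Fix $\eta$ so that $d<\frac23\alpha^+(b)+\varepsilon$, and also $d<2$ if $\alpha^+(b)<3$.

*Step 2: the damped curve.* Let $R(t)=\exp(-\frac d2\int_{t_0}^t\omega)$ and $u(t)=v(\sqrt t)$. We work in the Hilbert space $((\mathbb R\times L^2)\otimes L^2)\times L^2\simeq\ell^2$, and define for large $t$

$$X(t)=(X_1(t),X_2(t))=R(t)\Big(Y(t)\otimes u(t),\ \frac t{\ln t}\,v(\ln t)\Big).$$

For $0\le j\le3$,

$$X_1^{(j)}=R\,\big(Y^{(j)}\otimes u+o(1)\big),\qquad X_2^{(j)}=o(t^{1-j}R).$$

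A small change of time absorbs the discontinuities of $b$. Let $P$ be the periodic primitive of $b-\bar b$ with mean zero. Define $\tau$ by

$$\dot\tau=e^{-\omega P},\qquad\tau(t)-t\to0.$$

This is possible because $\dot\tau-1=-\omega P+O(t^{-2})$ has a convergent improper integral. Then $\ddot\tau=O(1/t)$. The function

$$q:=\ddot\tau+\gamma\dot\tau=(\bar b\,\omega-\dot\omega P)\,\dot\tau$$

is locally Lipschitz, and $q,\dot q=O(1/t)$. Set

$$x=X\circ\tau,\qquad g=-\ddot x-\gamma\dot x=-\dot\tau^2\ddot X(\tau)-q\dot X(\tau).$$

Thus $g$ is locally Lipschitz. Identifying the first factor of the space with a subspace, we have

$$\dot x=R(\dot Y\otimes u+o(1)),\qquad g=R(G\otimes u+o(1)),\qquad\dot g=R(\dot G\otimes u+o(1))\ \text{ a.e.} \tag{18}$$

The second components satisfy $x_2=o(tR)$ and $g_2=o(R/t)$. Moreover, $g_2(t)$ and $x_2(s)$ have disjoint supports unless $|\ln\tau(s)-\ln\tau(t)|<1$. Hence, uniformly as $\min(s,t)\to\infty$,

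$$\langle g(t),x(s)\rangle=R(s)R(t)\big(\varrho\,\langle G(t),Y(s)\rangle+o(1)\big),\qquad\varrho=\langle u(s),u(t)\rangle\in[0,1]. \tag{19}$$

Now define $K=\frac12\|\dot x\|^2$, $W(t)=2\int_t^\infty\gamma K$ and $f=W-K$. Then $\dot f=\langle g,\dot x\rangle$. The function $\omega R^2$ decreases to zero, so

$$\int_t^\infty\omega R^2\,(bk-\overline{bk})=O(\omega R^2)=o(R^2).$$

Since $K=R^2(k+o(1))$ and $\int_t^\infty\omega R^2=R^2/d$, we obtain

$$W=R^2(E_0+o(1)),\qquad f=R^2(F+o(1)). \tag{20}$$

*Step 3: interpolation.* Put $\mathcal B(s,t)=f(s)-f(t)-\langle g(t),x(s)-x(t)\rangle$. We claim that there are $T$ and $\Lambda>0$ such that

$$\mathcal B(s,t)\ge\frac1{2\Lambda}\|g(s)-g(t)\|^2\qquad(s,t\ge T). \tag{21}$$

Suppose first that $|s-t|\le1$. By (18),

$$\mathcal B(s,t)=\int_t^s\!\!\int_t^\sigma\langle\dot g(\sigma'),\dot x(\sigma)\rangle\,d\sigma'd\sigma=R(t)^2\big(B(s,t)+o(1)|s-t|^2\big).$$

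Also $\|g(s)-g(t)\|\le CR(t)|s-t|$. So (21) follows from (17).

Suppose next that $|s-t|>1$, and write $D=R(s)^2+R(t)^2$. Then $\|g(s)-g(t)\|^2\le CD$. By (19) and (20),

$$\mathcal B(s,t)=R(s)^2F(s)+R(t)^2\big(\langle G,Y\rangle-F\big)(t)-\varrho R(s)R(t)\langle G(t),Y(s)\rangle+o(D).$$

If $\varrho=0$, this is at least $(c-o(1))D$. If $\varrho>0$, then $|\sqrt s-\sqrt t|<1$, so $R(s)/R(t)\to1$. In that case

$$\frac{\mathcal B(s,t)}{R(t)^2}=\varrho B(s,t)+(1-\varrho)\Big(F(s)+\big(\langle G,Y\rangle-F\big)(t)\Big)+o(1)\ge c-o(1).$$

This proves (21).

After increasing $T$ and $\Lambda$, estimates (17)–(20) also give

$$f\ge\frac{\|g\|^2}{2\Lambda},\qquad\langle g,x\rangle-f\ge\frac{\|g\|^2}{2\Lambda}\qquad\text{on }[T,\infty[.$$

Theorem A.2 therefore applies to the triples $(x(t),g(t),f(t))$, $t\ge T$, together with $(0,0,0)$. It provides a convex $\Phi$ with Lipschitz gradient, minimal at $0$, such that $\Phi(x)=f$ and $\nabla\Phi(x)=g$.

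Thus $x$ solves $(\mathrm{IGS})_\gamma$ on $[T,\infty[$, and it extends backwards to a trajectory on $[t_0,\infty[$. The lower bound follows from (20) and the choice of $d$. Finally, $\|x\|\ge\tau R(\tau)/\ln\tau$, which tends to infinity if $\beta>0$ or $d<2$. $\square$

**Remark 5.1.** All Fourier coefficients of $u^2$ on $[-1,1]$ are nonzero. Hence $\alpha^+(b)<\bar b$ for every nonconstant periodic $b$. When $\bar b\le3$, every such modulation therefore gives a strictly worse exponent than the damping $\bar b/t$. For $b$ that is not symmetric unimodal, the bounds given by $[b]$ and $\alpha^+(b)$ may differ, and we do not determine the exact exponent.

### 5.2. The classical relations are not sufficient

**Proposition 5.2.** *Let $\gamma=b/t$, where $b\ge0$ is bounded, periodic, and supported in one interval of relative length $\delta<2/3$ in each period. There are a smooth curve $x$ in $\mathbb R^2$ and a function $f\ge0$ such that $W=f+K$ and $h=\frac12\|x\|^2$ satisfy (1) for large $t$, while $W(t)\to1$.*

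**Proof.** Choose a smooth periodic function $\sigma$ such that $k=\sigma^2/2$ satisfies $bk=0$, $\max k<1$ and $\bar k>1/3$. Choose $h>0$ with $\dot h$ positive and periodic and $\ddot h=3(k-\bar k)$. Put

$$x=\sqrt{2h}\,e^{i\vartheta},\qquad\dot\vartheta=\sigma/\sqrt{2h}.$$

Then $K=k+\dot h^2/(4h)=k+O(1/t)$, so $\gamma K=O(t^{-2})$. Define $W=1+2\int_t^\infty\gamma K$ and $f=W-K$. For large $t$ we have $f>0$ and

$$3K-W-\ddot h-\gamma\dot h=3\bar k-1+o(1)>0.\qquad\square$$

The proposition holds for any amplitude of $b$. In particular, it covers dampings for which every actual trajectory satisfies $W=o(t^{-2})$ by Theorem 1.1. For these dampings, no Lyapunov argument based only on (1) can prove that the energy tends to zero.

## Appendix A

**Lemma A.1.** *Let $\mu$ be a probability measure, $U\ge0$ a measurable function, and $\kappa_0,\epsilon\ge0$. Assume that*

$$\int_{\{U<\kappa\}}(3U-\kappa)\,d\mu\ge-\epsilon\qquad(0<\kappa\le\kappa_0).$$

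*Then $V=\min(U,\kappa_0)$ satisfies $3\int V\,d\mu\ge\kappa_0-\epsilon$, and for every measurable set $E$,*

$$\int_EV\,d\mu\ge\mu(E)^3\int V\,d\mu-\frac\epsilon3 .$$

**Proof.** The first inequality follows from the hypothesis at $\kappa=\kappa_0$, since $3V-\kappa_0\ge0$ on $\{U\ge\kappa_0\}$.

Let $V_*$ be the nondecreasing rearrangement of $V$ on $]0,1[$, and put $J(u)=\int_0^uV_*$. Fix $u$ and let $\kappa=V_*(u)$. The set $\{V_*<\kappa\}$ is an initial interval of some length $u'\le u$. The hypothesis gives $3J(u')+\epsilon\ge\kappa u'$. As $V_*=\kappa$ on $]u',u]$, we obtain

$$uV_*(u)\le3J(u)+\epsilon .$$

Thus $(J(u)+\epsilon/3)/u^3$ is nonincreasing, and $J(u)\ge u^3J(1)-\epsilon/3$. We conclude with $\int_EV\,d\mu\ge J(\mu(E))$. $\square$

**Theorem A.2** (Azagra and Mudarra [6]; see [19] for finite families). *Let $(x_i,g_i,f_i)$ be any family in $\mathcal H\times\mathcal H\times\mathbb R$. Suppose that, for some $\Lambda>0$ and all $i,j$,*

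$$f_j-f_i-\langle g_i,x_j-x_i\rangle\ge\frac1{2\Lambda}\|g_i-g_j\|^2 .$$

*Then there is a convex function $\Phi:\mathcal H\to\mathbb R$ with globally Lipschitz gradient such that $\Phi(x_i)=f_i$ and $\nabla\Phi(x_i)=g_i$ for all $i$.*
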